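# A Sharp Threshold for Learning Function Distinguishable Languages

Claude

*Autonomous unpublished manuscript*

**Abstract**

The learning algorithm for $f$-distinguishable languages converges in the limit. We ask at which moment it begins to generalize when its examples are random words of length $n$. For a class of targets which we call balanced, we determine this moment up to a factor $1+o(1)$. For example, on uniformly random words over $k$ letters, the $d$-reversible learner has its threshold at
$$\sqrt{\frac{k^{n+d}}{e\,(1-1/k)\,n}}$$
examples. Slightly below this number, the hypothesis has the same order of magnitude as the sample. Slightly above it, the hypothesis contains all $k^n$ words.

## 1 Introduction

Learning from positive data in the sense of Gold [9] requires a bias. Fernau [6] expressed such a bias by a *distinguishing function* $f$, generalizing Angluin's reversible languages [1]. Given a finite sample $S$, his algorithm outputs the smallest $f$-distinguishable language $R_f(S)$ containing $S$. Extending work of Kobayashi and Yokomori [11], he showed in [7] that these hypotheses converge on every regular target.

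Such results describe the learner once it has seen suitable examples. We ask what it does on typical long examples. It merges states when two examples share a long prefix or suffix, and each merge may cause further ones. Does the hypothesis grow gradually, or is there an avalanche? How many examples does a finer function $f$ cost? For balanced targets, we show that there is a single avalanche and we locate it. Its position depends on $f$ only through the number of recurrent states of the target automaton.

Generalization from sparse uniform samples was studied experimentally by Lang [12], with labelled data. The closest theorems come from group theory, because state merging in reversible automata is the folding of Stallings [17]; see also Pin [15].

- Bassino, Nicaud and Weil [3] show that random words form a basis of the subgroup they generate at densities below $1/4$.
- For random quotients of a free group, Gromov's transition occurs at density $1/2$; see Ollivier [14]. Duchin et al. [5] narrow it down to a factor $\exp(O(n^{2/3}\log^{1/3}n))$ in the number of relators.
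- Antoniuk, Friedgut and Łuczak [2] prove that the collapse of random triangular groups has a sharp threshold, without locating it.

We know of no earlier result that gives the polynomial correction or the constant for the collapse of a random folding.

Several of our tools are borrowed. Using a short relation to raise the effective density is an idea of Kozma, presented in [5]. Counting labelled graphs whose edges are all traced twice is familiar from Puder [16], and excluding small dense subgraphs from Friedman [8]. The quantity $\sqrt{en}$ also occurs in the strong Haagerup inequality of Kemp and Speicher [10], which rests on related cancellation patterns.

Section 2 collects the background, and Section 3 states the result. Section 4 treats samples above the threshold. Sections 5 to 7 treat samples below it, which is harder because a derivation may use the same example many times. Section 8 discusses consequences and limitations.

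## 2 General definitions

A map $f$ from $T^*$ to a finite set is a *distinguishing function* if $f(w)=f(z)$ implies $f(wu)=f(zu)$. An example is $\sigma_d$, which returns the last $d$ letters of a word, or the whole word if it is shorter.

A deterministic automaton is *$f$-distinguishable* if it has two properties. First, $f$ is constant on the words leading to any one state. Second, distinct states with the same $f$-value are never both final and never have a common successor under the same letter.

For finite $W$, the hypothesis $R_f(W)$ is the closure of $W$ under the following rule [7, Section 6]:
$$u_1v,\ u_2v,\ u_1w\ \Longrightarrow\ u_2w\qquad\text{if } f(u_1)=f(u_2).\tag{1}$$

In a directed graph, a *path* follows the directions of the edges, while a *walk* may also go against them. A walk is *reduced* if it never immediately retraces an edge. Its *turns* are its changes of direction, and they divide it into *legs*. We write $\chi$ for the number of vertices minus the number of edges. A connected graph has *rank* $1-\chi$.

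Let $L$ be accepted by an $f$-distinguishable automaton $A$ without useless states. Call the initial state the *source*, and join every final state by a new edge to a common *sink*. We identify the words of $L$ with the paths from source to sink.

The *bouquet* of $W\subseteq L$ consists of disjoint copies of these paths, glued at source and sink. Each edge is labelled by the edge of $A$ that it copies. A *fold* identifies two equally labelled edges with a common tail or a common head. We use two facts from [17].

- A surjective morphism of finite connected graphs that is onto on fundamental groups is a product of folds.
- In the completely folded bouquet, the labels of the reduced walks from source to sink are the freely reduced products $w_1w_2^{-1}w_3\cdots w_{2r+1}$ with $w_i\in W$.

**Lemma 1** *$R_f(W)$ is the set of labels of the paths from source to sink in the completely folded bouquet.*

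*Proof.* Without its sink, this graph is a deterministic automaton that maps to $A$. Two states violating $f$-distinguishability would have the same image in $A$ and would allow a fold. Conversely, the bouquet maps to every $f$-distinguishable automaton accepting all of $W$, and this map survives each fold. □

**Remark 1** The folds have to be iterated. The single transitive closure in [7, Section 5] does not suffice: for $f=\sigma_0$ and the sample $\{ac,bc,adx,bdy\}$, it merges the states after $a$ and $b$, but not those after $ad$ and $bd$.

## 3 Balanced targets

**Definition 2** The pair $(L,f)$ is *balanced*, of degree $k\ge2$ and order $Q$, if $A$ can be chosen as follows. Its *recurrent* states, those lying on cycles, form one aperiodic strongly connected set of size $Q$. Within this set, each state has $k$ incoming and $k$ outgoing transitions.

**Example 3** The pair $(T^*,\sigma_d)$ is balanced with $k=|T|$ and $Q=k^d$. For $|T|\ge3$, the words without equal adjacent letters form a balanced pair with $\sigma_1$, where $k=|T|-1$ and $Q=|T|$.

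We write *whp* for "with probability tending to 1 as $n\to\infty$".

**Theorem 4** *Let $(L,f)$ be balanced, let $N=|L\cap T^n|$, and put*
$$m_*=\sqrt{\frac{Q\,N}{e\,(1-1/k)\,n}}.$$
*Let $S$ consist of $m$ independent uniform words from $L\cap T^n$, and fix $\theta>0$.*

1. *If $m\ge(1+\theta)m_*$, then whp $R_f(S)=L\cap T^n$.*
2. *If $m\le(1-\theta)m_*$, then whp $|R_f(S)|\le\psi(n)\,m_*$, for every function $\psi\to\infty$.*

Let $H(S)$ be the group generated by the closed walks $ww'^{-1}$ with $w,w'\in S$.

**Corollary 5** *(a) Above the threshold, whp any one additional example of length $n+1$ makes the hypothesis contain every word of $L$ that visits a recurrent state, and hence all but finitely many words of $L$.*

*(b) In the free group of rank $k$, the subgroup generated by $m$ random positive words of length $n$ whp has infinite index if $m\le(1-\theta)m_*$, and index $n$ if $m\ge(1+\theta)m_*$. Here $Q=1$ and $N=k^n$.*

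*Proof.* (a) Include the extra example in $S$. For paths from the source to the same recurrent state, write $u\approx u'$ if $uu'^{-1}\in H(S)$. Then $u\approx u'$ iff $uv\approx u'v$. Paths of equal length at most $2n/3$ are equivalent, since they have a common completion in $L\cap T^n$.

The extra example gives an equivalent pair of lengths $i+1$ and $i$, with $i$ near $n/2$. After extending this pair by a fixed number of steps, we have such a pair at every recurrent state. Hence every longer path is equivalent to one of length $i$, and so any two paths to the same recurrent state are equivalent. The same holds for paths to the sink. Now apply Lemma 1.

(b) Take $L=T^*$ and $f=\sigma_0$. The Stallings graph of the subgroup is the hypothesis automaton with its initial and final states identified. It is a covering of the one-vertex graph iff the automaton accepts all of $T^n$, and then it has $n$ vertices. □

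We fix some conventions for the proof of Theorem 4. From now on, $n$ includes the edge to the sink, which changes $m_*$ by a factor $1+o(1)$. Every vertex of a folded bouquet has a *height* in $\{0,\dots,n\}$. Statements about the source also apply, mirrored, to the sink. The letter $C$ denotes constants.

By the Perron–Frobenius theorem, there are $\alpha,\beta>0$ such that each recurrent state has $(\alpha+o(1))k^i$ paths of length $i$ from the source and $(\beta+o(1))k^i$ such paths to the sink. Thus $N\sim Q\alpha\beta k^n$.

By monotonicity, we may draw each word an independent Poisson number of times with mean $p$. Put
$$\kappa=1-1/k,\qquad \lambda=\kappa\,\alpha\beta\,p^2k^n\,n .$$
Then $e\lambda\sim(pN/m_*)^2$. It suffices to treat constant $\lambda>1/e$ and constant $\lambda<1/e$.

## 4 Generalization

Let $\lambda>1/e$ and $\ell=\lceil3\log_kn\rceil$.

**Lemma 6** *Whp, $uu'^{-1}\in H(S)$ for all paths $u,u'$ of length $\ell$ from the source to the same recurrent state.*

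*Proof.* Fix $u,u'$ and let $r=\lceil\ln^2n\rceil$. A *gadget* consists of:

- a tree on $\{1,\dots,r\}$;
- for each edge of the tree, a height in $[\sqrt n,n-\sqrt n]$, these heights being at least $\sqrt n$ apart;
- words $x_1,\dots,x_r$, with $x_1$ beginning with $u$, such that at the height of each edge $ij$ the words $x_i,x_j$ are in the same state and leave it by different transitions.

Glue the paths $x_i$ at these $r-1$ crossings, obtaining a tree. Let $y_j$ start along $x_j$ and change paths at every crossing it meets. It ends on $x_{\pi(j)}$, where $\pi$ is a product of transpositions forming a tree, and hence an $r$-cycle [4].

The walk $y_1x_{\pi(1)}^{-1}y_{\pi(1)}\cdots x_1^{-1}$ is closed in a tree, so its label is freely trivial. Obtain $y_1'$ from $y_1$ by replacing $u$ with $u'$. If the *word set* $\{x_1,\dots,x_r,y_1',y_2,\dots,y_r\}$ lies in $S$, then $uu'^{-1}\in H(S)$.

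By Cayley's formula, the number of gadgets is
$$r^{r-2}\,n^{r-1}\,\beta k^{n-\ell}\,\big((\kappa+o(1))\alpha\beta k^n\big)^{r-1}.$$
Discard those in which two of the $x_i$ agree on $\lfloor\sqrt n/5\rfloor$ consecutive edges. They form a fraction at most $C^rk^{-\sqrt n/5}=o(1)$.

In a remaining gadget, two of the $2r$ words agree on $\sqrt n/2$ consecutive edges iff they share a segment of the tree. Their agreement then ends exactly where the segment ends. So the words are distinct, and the word set determines the gadget up to exchanging the $x$'s with the $y$'s and renumbering. This leaves at most $2\cdot r!$ possibilities. The expected number $\mu$ of word sets in $S$ therefore satisfies
$$\mu\ge(e\lambda-o(1))^r\,n^{-C}.$$

Fix one word set, and consider the gadgets sharing exactly $i$ words with it, where $0<i<2r$. There are $e^{O(r\ln n)}$ choices for the tree, the heights, and the identities and roles of the shared words.

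Every edge of the glued tree lies on two words. Some two consecutive words of the closed walk include exactly one shared word, and they have at least $\sqrt n$ edges in common. So the shared words determine the labels of at least $(in+\sqrt n)/2$ of the $rn$ edges. Given that the fixed set lies in $S$, these gadgets contribute at most
$$e^{O(r\ln n)}\,p^{2r-i}\,k^{rn-(in+\sqrt n)/2}\le e^{O(r\ln n)}k^{-\sqrt n/2}$$
in expectation.

The variance is thus at most $(1+o(1))\mu$. By Chebyshev's inequality, no word set lies in $S$ with probability at most $2/\mu$. This is superpolynomially small, and there are only polynomially many pairs $u,u'$. □

*Proof of Theorem 4, part 1.* By Lemma 6 and its mirror image, membership of a word of $L$ in $R_f(S)$ depends only on its part between the heights $\ell$ and $n-\ell$.

For a recurrent state $v$, form a bipartite graph. Its two sides are the possible halves of this part that end, respectively start, in $v$ at height $\lfloor n/2\rfloor$. Two halves are adjacent if they occur together in $S$. Each side has $\Theta(k^{n/2-\ell})$ vertices, and the edges are independent with probability $\Theta(pk^{2\ell})$.

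The expected degrees are $\Theta(k^\ell/\sqrt n)\gg n$, so the graph is whp connected. Rule (1) then supplies every pair of halves. □

## 5 Certificates

From now on, $\lambda<1/e$. Fix $\varepsilon>0$ with $e^{6\varepsilon}\lambda<1/e$.

A *folding* $\Gamma$ of $W$ is obtained from the bouquet by folds of edges having exactly one common end. These folds are homotopy equivalences. A maximal folding differs from the completely folded bouquet only by parallel edges, so it spells all of $R_f(W)$.

A walk in $\Gamma$ whose ends lie in $\{\text{source},\text{sink}\}$ is homotopic to a unique reduced product of words of $W$ and their inverses. Its *support* is the set of words in that product. Further folds do not change the support.

Two paths from the source to a common vertex form such a walk, so the pair has a support. If the paths differ, dropping their common last edges leaves a *fork* with the same support. The *length* of a fork is that of either of its paths. Forks at the sink are defined likewise.

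**Lemma 7** *(a) For $\emptyset\ne U\subseteq W$, the covering of $\Gamma$ that belongs to the bouquet of $U$ consists of a folding $\Gamma_U$ of $U$ with trees attached. A walk has support in $U$ iff it lifts to a walk between the corresponding ends (source or sink) of $\Gamma_U$.*

*(b) Suppose an edge lies on only one word $w$. Then $w$ is not in the support of any walk avoiding that edge, and every connected leafless subgraph avoiding it lifts to $\Gamma_{W\setminus\{w\}}$.*

*Proof.* (a) The union of the lifted words of $U$ carries the fundamental group of the covering. It is a folding by the first fact in Section 2. The rest is the lifting criterion.

(b) The edge took part in no fold. So $\Gamma$ without it arises by folds from the bouquet without it, which is the bouquet of $W\setminus\{w\}$ with two dangling paths. □

The *depth* $\delta$ of a subgraph is the least distance of its heights from $\{0,n\}$. A *tangle* is a connected leafless subgraph of rank at least 2 whose number of edges $t$ satisfies $\delta\ge8t$. It is *deep* if $\delta\ge24t$. If $\Gamma$ has no deep tangle, neither has $\Gamma_U$, since coverings are injective on fundamental groups.

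Let $E$ be a large integer, to be chosen last. The constants $C$ do not depend on it. Put
$$\ell_0(s)=\lceil E\ln(s+1)\rceil,\qquad \ell_1(s)=\ell_0(s)^{4E+1},$$
$$\varphi(s)=\varepsilon\Big(1+\frac1{\ln(s+3)}\Big),\qquad\omega(s)=e^{s\varphi(s)}.$$

**Definition 8** A *certificate* of size $s$ consists of a set $W$ of $s$ words, a folding $\Gamma$ of $W$ without deep tangles, and an object $Z$ in $\Gamma$ of one of three types:

- a path from source to sink with support $W$, of *weight* $k^{-n/2}$;
- a fork of length $j\le\sqrt n$ with support $W$, of weight $k^{-j}$;
- a tangle of depth greater than $4\ell_1(s)$, of weight 1, provided that no proper subset of $W$ has a folding with a tangle.

Its *value* is its weight times $\omega(s)$. Certificates with the same $W$, the same type and, for paths and forks, the same labels on $Z$ are counted only once.

In all three cases, $Z$ lifts to $\Gamma_U$ (with the correct ends) only for $U=W$.

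Call a set $V$ of words *$s$-good* if the fork certificates of size less than $s$ with $W\subseteq V$ have total value at most $n^{-1/4}$. Subsets of $s$-good sets are $s$-good.

Suppose that $W$ is $s$-good and has size $s\le n^2$, and that $\Gamma$ has no deep tangle. A fork of length $j\le\sqrt n$ with support $U\ne W$ gives a certificate in $\Gamma_U$. Therefore
$$\omega(|U|)\le k^jn^{-1/4},\qquad\text{and in particular}\quad |U|\le Cj.\tag{2}$$
Let $s_0$ be the largest size of such a support for $j\le5\ell_1(s)$, or 0 if there is none. By (2), $s_0=0$ for bounded $s$ and large $n$, and always $s_0\le C\ell_1(s)$. So for large $n$ and all $s\le n^2$,
$$2\ell_1(s)\,s_0<s,\qquad \varphi(s_0)-\varphi(s)\ge\frac1{C\ln(s+3)}.\tag{3}$$

**Proposition 9** *Let $\Xi$ be the total value of the certificates with $W\subseteq S$, taken over those sizes $s\le n^2$ for which $S$ is $s$-good. Then $\mathbb E\,\Xi=O(n^{-1/2})$.*

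The next two sections prove this proposition. We first derive the theorem from it.

*Proof of Theorem 4, part 2.* We may assume $\psi\le n^{1/4}$. Whp $\Xi\le\psi n^{-1/2}$, and then $S$ is $(n^2+1)$-good by induction on $s$. So $\Xi$ counts all certificates of size at most $n^2$.

Suppose some $W\subseteq S$ of size $s\le n^2$ has a folding with a tangle. Take $W$ minimal, and stop folding when the first tangle $Z$ appears. There is no deep tangle at this moment. Indeed, undoing the last fold would turn it into a subgraph of rank at least 2 with at most $t+2$ edges and depth at least $24t-1$, and this contains a tangle.

If $Z$ has depth greater than $4\ell_1$, we have a certificate of value at least 1, which is impossible. Otherwise $Z$ lies, say, below height $5\ell_1$ and has fewer than $\ell_1$ edges. Choose a path from the source to each of its vertices. Every edge of $Z$ then gives a pair of paths.

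If all these pairs had proper supports, their union $U$ would be proper by (3), and $Z$ would lift to $\Gamma_U$. This contradicts minimality. So there is a fork certificate of value at least $\omega(s)k^{-5\ell_1(s)}$. This is bounded away from zero, which is again impossible. Hence no such $W$ exists.

For $z\in R_f(S)$, let $s(z)$ be the least size of a set $W\subseteq S$ with $z\in R_f(W)$. If $s(z)\le n^2$, then $z$ has a path certificate of value $k^{-n/2}\omega(s(z))$. This excludes $n^2/3<s(z)\le n^2$. Rule (1) has three premises, so by induction $s(z)\le n^2/3$ for all $z$. Consequently
$$|R_f(S)|\le k^{n/2}\,\Xi\le C\psi\,m_*.$$
Since $\psi$ is arbitrary, the claim follows. □

## 6 The structure of a certificate

We cut a certificate into a long middle part and two short end parts. The middle part will be counted directly. The end parts, where short relations can be reused many times, will be controlled by goodness.

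Fix a certificate of size $s\le n^2$ in an $s$-good sample. Among those counted as the same, choose one whose $\Gamma$ has the most edges. Fix a sequence of folds producing $\Gamma$.

The *load* of an edge is the number of words through it plus the number of times $Z$ uses it. By Lemma 7(b), every load is at least 2. The *excess* of an edge is its load minus 2.

The *band* at scale $\ell$ consists of the edges between the heights $\ell$ and $n-\ell$. The two remaining parts are the *zones*. In the band, we give each outermost edge its own outer endpoint and call this endpoint a *port*. A port has the load and excess of its edge.

Let $X(\ell)$ be the total excess of the band and $x(\ell)$ that of its ports. Then $X(\ell+1)=X(\ell)-x(\ell)$ and $x(\ell_0)\le2s$.

**Lemma 10** *Some $\ell\in[\ell_0,2\ell_1]$ satisfies $\ell\,x(\ell)\le X(\ell)/E+s/\ln^3(s+1)$.*

*Proof.* Otherwise $X(\ell+1)\le(1-\frac1{E\ell})X(\ell)$ throughout this range, and $X(\ell_0)\le2Es\ell_0$. Hence
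$$X(\ell_1)\le2Es\ell_0(\ell_0/\ell_1)^{1/E}=2Es/\ell_0^3.$$
Some $\ell\in[\ell_1,2\ell_1]$ has $x(\ell)\le X(\ell_1)/\ell_1$, and this $\ell$ satisfies the claim. □

Fix this $\ell$ and write $X=X(\ell)$, $x=x(\ell)$.

A fold of two outermost band edges is an *input* if their common end is the outer one, and an *output* otherwise. Choose a word on each of the two edges. The *support* of the fold is that of the zone parts of these two words, which meet in $\Gamma$.

For a component $D$ of the band, let $B$ be the graph whose vertices are the ports of $D$ and whose edges are the band parts of the words through $D$. Define $B'$ likewise, but glue only the pairs of ends chosen for the inputs. Then $D$ arises from $B'$ by folds. So $B'$ and $B$ are connected, and their fundamental groups map onto that of $D$. If $D$ has $\varrho_D$ outputs, then
$$1\ge\chi(D)\ge\chi(B')=\chi(B)+\varrho_D.\tag{4}$$

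This holds at every scale. In particular, a component of rank at least 2 has a port of load at least 3. If $Z$ is a tangle, then $x(h)\ge1$ for $\ell\le h<\delta$, and so
$$X\ge\delta/2\ge4t.\tag{5}$$

**Lemma 11** *(a) Let $\mathcal U$ be either the family of subsets of some $U\subseteq W$, or the family of proper subsets of $W$. If all outputs up to some time have support in $\mathcal U$, so has every pair of zone paths that meet at that time.*

*(b) Suppose $U$ contains the words of $D$ and the supports of its inputs up to some time. Then it contains the supports of its outputs up to that time. If this holds for all inputs, then $D$ lifts to $\Gamma_U$, compatibly with its words.*

*Proof.* (a) Call two paths meeting at a zone vertex *linked* if their support is in $\mathcal U$. This relation is transitive, by (3) in the case of the second family. It is unaffected by adding or dropping a common last edge.

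Zone vertices are identified only by folds of zone edges and by outputs. By induction on the folds, all words through a zone vertex are linked there. By induction on its length, every zone path from the source is linked to the words through its endpoint.

(b) The lifted words meet wherever these inputs glue them, so the glued graph lifts. The lift survives the folds, because a covering is locally injective. Thus the two words of each output meet in $\Gamma_U$. □

Every component meets $Z$ or has an output. Otherwise, let $U$ be the set of words outside it. Applying (a) and (b) in order of time shows that all outputs and all pairs of zone paths have support in $U$. Then $Z$ lifts, which is impossible.

A port is *terminal* if it has load at least 3, lies on $Z$, or took part in an output. The other ports are *inner*. Each inner port carries two words, joined by one input. Every component has a terminal port, and the terminal ports cut $B$ into sequences of words, which we call *phrases*.

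A component is *active* if it has a port of load at least 3, meets $Z$, or contains the first output with support $W$ (if there is such an output). Let the active components together contain $q$ phrases and the set $W_0$ of $a$ words. For an inner port $P$ of an active component, let $U_P$ be the support of its input.

**Lemma 12** *(a) $1\le q\le3x+4$.*

*(b) Order the inner ports by the times of their inputs. Then $U_P$ contains no word through $P$ or through a later inner port.*

*(c) $W$ is the union of $W_0$, the sets $U_P$, and at most $2q+2$ proper supports of forks of length at most $\ell$. If $Z$ misses the band, some active component has an output.*

*Proof.* (a) There are at most $x+2$ active components. By (4), they have at most $x+2+x/2$ outputs. Ports of load at least 3 carry at most $3x$ ends of words, and any other terminal port carries at most two. So $2q\le6x+8$. Part (c) gives $q\ge1$.

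(b) Just before the input at $P$, each such word has a band edge to itself. Apply Lemma 7(b) at that time.

(c) Suppose some output has support $W$. Before the first such output, all inputs have proper supports by Lemma 11(a). By Lemma 11(b), the supports of those in active components cover $W$ together with $W_0$. At most $2q$ of these inputs belong to terminal ports.

If no output has support $W$, all pairs of zone paths have proper supports, so $Z$ meets the band. Let $U$ contain $W_0$ and the supports of all inputs of active components. At each of the at most two places where $Z$ enters the band, add the support of the pair formed by the zone part of $Z$ and that of a word through the same port. Then $Z$ lifts to $\Gamma_U$, so $U=W$. □

A phrase traces a walk in $D$. Removing its backtracking leaves a reduced walk, its *spine*. Let $D^\circ$ be the union of the spines and the terminal ports of $D$.

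**Lemma 13** *The part of $Z$ in $D$ lies in $D^\circ$. Edges of $D$ outside $D^\circ$ have load 2. An edge of $D^\circ$ is traversed by spines as often as by words. Inactive components have no excess.*

*Proof.* The graph $D^\circ$ is connected and carries the fundamental group of $D$. So $D$ is $D^\circ$ with trees attached, which gives the first claim.

Each phrase consists of its spine and cancelling excursions. Choose the cancellation so that the two traversals at each inner port cancel each other. Attach a separate tree to $D^\circ$ for each excursion, with one edge for every cancelling pair. Glue the ports to the zones as before.

The resulting graph $\Gamma'$ is covered by the words and maps onto $\Gamma$ by a homotopy equivalence. It is therefore a folding of $W$ without deep tangles, and it contains $Z$. By the choice of $\Gamma$, the map is bijective on edges. This proves the second and third claims.

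In an inactive component, $B$ is a cycle and there is exactly one output, so $D$ is a tree by (4). Its only spine is closed and hence trivial. □

## 7 Counting certificates

Put $\nu=n-2\ell$, $K=k^\ell$ and $c=e^{3\varepsilon}p\sqrt{\alpha\beta k^n}$. Then $c=\Theta(n^{-1/2})$, and we can fix $\gamma>1$ with $\gamma^3\kappa c^2\nu\le1/e$. For large $E$, all states in the band are recurrent.

A phrase of $b$ words gets the weight $(ck^{-\nu/2})^b$. Let $G(d)=\gamma e^{d/\nu}$. A turn gets the weight $cG(d)$, where $d$ is its distance from the side of the band towards which the walk then heads. For a walk $g$, let $\Pi(g)$ be the product of the weights of its turns. The next lemma is where the constant $1/e$ enters.

**Lemma 14** *(a) Let $g$ be the label of a walk with both ends on the sides of the band, not necessarily reduced. The phrases whose labels arise from $g$ by inserting freely trivial walks have total weight at most $Cc\,k^{-|g|/2}\,\Pi(g)$. If $g$ is empty, they have total weight at most $Cc^2$.*

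*(b) The sum of $k^{-|g|}\Pi(g)^2$ over the reduced labels $g$ from a given state and height to a given height is at most $C$.*

*Proof.* (a) In the phrase, freeze the last letter of each leg of $g$. Reduce the phrase greedily with a stack, never cancelling a frozen letter. The final stack is $g$.

Suppose the top leg of the stack has length $d$, and the next word pops $i$ letters. If $i<d$, the word *opens* a new leg of length $\nu-i$. If $i=d$, it *closes* the top leg and restores the previous leg to its former length. A word read on the empty stack opens a leg of length $\nu$. Openings and closings nest like brackets, and the unmatched openings correspond to the legs of $g$.

Fix the sequence of the numbers $i$. The surviving letters are prescribed. Each of the $(b\nu-|g|)/2$ other pushed letters has at most $k$ choices. The first letter pushed by a matched opening has at most $k-1$ choices, unless the stack is empty or its top letter is frozen. So this sequence contributes at most $c^bk^{-|g|/2}$, times a factor $\kappa$ for each matched opening without these exceptions. On any one leg, the frozen letter affects only one value of $i$.

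We claim that the well-bracketed sequences over a top leg of length $d$ contribute at most $G(d)$. Split off the first pair of brackets and use induction on the length of the sequence. The claim then follows from
$$1+G(d)\Big(\kappa c^2\sum_{i<d}G(\nu-i)+O(c^2)\Big)\le1+G(d)\big(1-e^{-d/\nu}+O(1/\nu)\big)\le G(d).$$
Each unmatched opening, with the well-bracketed sequence following it, thus contributes at most $cG(d)$. Returns to the empty stack contribute $O(c^2)$ each, and there is at least one if $g$ is empty.

(b) There are $k^{|g|}\kappa^j$ reduced labels of a given shape with $j$ turns. We must therefore sum the products of $\kappa c^2G^2$ over alternating sequences of peaks and valleys.

Rescale the heights to $[0,1]$. Put $\eta=(\gamma-1)/2$ and $J(v)=(2/\eta)\,e^v(1-v+\eta)$. We claim that the sequences going upwards from $v$, or downwards from $1-v$, have total weight at most $J(v)$. We use induction on their length. Since
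$$\int_v^1e^h(h+\eta)\,dh=e^v\big(1-v+\eta(e^{1-v}-1)\big)\le\gamma e^v(1-v),$$
the total weight is at most
$$1+\frac1\gamma\int_v^1e^{2h-1}J(1-h)\,dh+O(1/\nu)\le J(v).\qquad\square$$

The *band data* of a certificate are the labels of its active phrases, the type of $Z$ and, for a path or fork, the label of the band part of $Z$. Their weight is $(ck^{-\nu/2})^a$ times the weight of $Z$. If $Z$ misses the band, we replace its weight by 1 here.

**Lemma 15** *For fixed $s,\ell,q,X$, the possible band data have total weight at most $e^{C\ell q}\,k^{-X/4}\,n^{-1/2}$.*

*Proof.* Let $D^\circ$ now denote the union over the active components. By *walks* we mean the $q$ spines and, if $Z$ is a path or a fork meeting the band, its band part. Let $q'$ be their number.

We give a walk with label $g$ the weight $c\,k^{-|g|/2}\Pi(g)$, or $c^2$ if it is empty. For spines, this accounts for the phrases by Lemma 14(a). For $Z$, we must afterwards multiply by $Cn^{1/2}$ in the case of a path, and by $Cn$ in the case of a fork.

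*Step 1: decomposition.* The *nodes* of $D^\circ$ are its terminal ports, its vertices of degree other than 2, and the vertex at which a fork $Z$ turns. All leaves are terminal. By (4), there are therefore $O(q)$ nodes, joined by $O(q)$ chains of edges. The load is constant along each chain.

Let $\Sigma$ consist of the nodes, the edges at nodes, the edges of load at least 3, and the edges of $Z$ if it is a tangle. The rest of $D^\circ$ consists of $O(q)$ *arcs*, each traversed exactly twice by the walks. Hence the walks make $O(q)$ passages through $\Sigma$. By Lemma 13 and (5), the total load of $\Sigma$ is at most $Y=4X+Cq$.

Replace the label of each arc by its free reduction, as Lemma 14(a) allows. Given its ends, an arc traversed twice by spines contributes at most $C$, by Lemma 14(b). An arc used by $Z$ has no turns and contributes at most 1.

*Step 2: describing $\Sigma$.* Fix a small $\zeta>0$. Every turn has weight $O(n^{-1/2})$. We count each turn in $\Sigma$ with weight $\zeta$. In Step 3 we *reserve* $O(q)$ of these turns, and each reserved turn carries an additional factor $Cn^{-1/2}$. The choices are as follows.

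- The graph of nodes and chains, its markings, and the order in which the walks use the arcs have $(Cq)^{Cq}\le e^{C\ell q}$ choices.
- The lengths of the chains of $\Sigma$ and of the passages have at most $C^qe^{\zeta Y}$ choices.
- The directions of the edges of $\Sigma$ contribute at most $C^q(1+\zeta)^Y$, since every change of direction along a chain forces a turn.
- The labels of $\Sigma$ have at most $C^qk^{|\Sigma|}$ choices, where $|\Sigma|$ is the number of edges.
- The routes of the passages have at most $e^{\zeta Y+C\ell q}$ choices.

To see the last bound, put $\ell'=\lfloor\ell/72\rfloor$. As there is no deep tangle, any three reduced walks of length at most $\ell'$ between the same two vertices span a graph of rank at most 1. Close all such walks up with a fixed one of them. The resulting loops commute, so they lie in a cyclic group, and there are at most $4\ell'+1$ of them. Each height has at most $s$ vertices. Thus at most $(2\ell'+1)s(4\ell'+1)\le e^{\zeta\ell'}$ reduced walks of length at most $\ell'$ leave any vertex, if $E$ is large. Now cut the passages into pieces of this length.

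The traversals of $\Sigma$ carry the factor $k^{-|\Sigma|-X/2+t/2}$, where $t=0$ unless $Z$ is a tangle. By (5), everything so far contributes at most $e^{C\ell q+3\zeta Y}k^{-3X/8}$.

*Step 3: powers of $n$.* It remains to choose the heights, and to collect the factors $c$ and the reserved turns.

Call a component $H$ of $\Sigma$ *grounded* if it contains a terminal port, and *floating* otherwise. A floating component has at most $n$ possible heights, whereas the height of a grounded one is fixed. Let $\deg H$ be the number of ends of arcs at $H$. Then
$$\chi(D^\circ)=\sum_H\big(\chi(H)-\tfrac12\deg H\big).$$

A floating component contains at least $2+2\chi(H)-\deg H$ turns. This number is positive in only three cases.

- $H$ is a tree and $\deg H=2$. Its node is then the turning point of the fork, and both traversals turn there.
- $H$ is a tree and $\deg H=3$. Each pair of its three branches is joined by a passage. Two of the branches leave the centre in the same direction, so one passage turns.
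- $\chi(H)=0$ and $\deg H=1$. The passage leaves by the edge on which it entered, so it turns.

Reserve that many turns. Including its height, a floating component then contributes at most $Cn^{\deg H/2-\chi(H)}$.

Every walk contributes a factor $Cn^{-1/2}$. A walk that avoids all arcs contributes a second such factor, for one of three reasons. It may be empty. It may have a turn, which we reserve. Or it may cross the band inside $\Sigma$. In the last case we use $1\le n^{-1/2}e^{\zeta\nu}$, at a total cost of $e^{\zeta Y}$.

Every other walk leaves a grounded component along an arc and also enters one along an arc. So there are at most $\sum_{\text{grounded}}\deg H$ such walks.

Let $\tau$ and $\varrho$ count the terminal ports and the outputs of the active components. By (4), $\chi(D^\circ)\ge\tau-q+\varrho$. The exponent of $n$ is therefore at most
$$-\chi(D^\circ)+\sum_{\text{grounded}}\chi(H)-q'\ \le\ -\Delta-\varrho-(q'-q),\qquad \Delta=\tau-\sum_{\text{grounded}}\chi(H).$$
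Here $\Delta\ge0$. Moreover $\Delta\ge1$ if a grounded component has a cycle or two terminal ports. We now go through the possibilities for $Z$.

- For a path, $q'-q=1$. After the correction by $Cn^{1/2}$, the exponent is at most $-1/2$.
- For a fork missing the band, $\varrho\ge1$ by Lemma 12(c).
- For a fork meeting the band, $q'-q=1$ pays for the correction by $Cn$, and we need another factor $n^{-1/2}$. If the fork turns in a floating component, that component has only $O(\sqrt n)$ possible heights. If it turns in a grounded component and meets an arc, its turn is still unreserved, and we reserve it. If its band part lies wholly in a grounded component, then $\Delta\ge1$.
- For a tangle in a grounded component, $\Delta\ge1$. If its component is floating, (5) leaves only $O(X)\le Ce^{\zeta Y}$ possible heights instead of $n$.

The total is at most $e^{C\ell q+5\zeta Y}k^{-3X/8}n^{-1/2}$. Choose $\zeta$ with $20\zeta\le(\ln k)/8$. □

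*Proof of Proposition 9.* Lemma 12(c), together with (2) and (3), gives
$$\omega(s)\le\exp\Big(-\frac{s}{C\ln(s+3)}+2\varepsilon a+C\ell q\Big)\prod_P\omega(|U_P|).\tag{6}$$

Fix the band data. The zone parts of $Z$, and those of the words at terminal ports, have $e^{C\ell q}$ choices. In an $s$-good sample, each of the at most $2q+2$ additional supports in Lemma 12(c) has at most $K$ choices. The certificate is then determined by the *fillings* of the inner ports of the active components. A filling of $P$ consists of its two zone parts and the set $U_P$, and it has weight $\omega(|U_P|)$.

We use the Mecke formula [13, Chapter 4]. It says that an expected sum over $a$-tuples of distinct sample points equals $p^a$ times the sum over all $a$-tuples of words, with the rest of the sample replaced by an independent copy $S'$. We apply it to the words of $W_0$ and fix $S'$.

Call a filling *available* from a set $V$ in two cases. Either its zone parts are equal and $U_P=\emptyset$, or they arise by a common extension from a fork certificate on $U_P\subseteq V$ with $|U_P|<s$. A fork of length $j$ has at most $Ck^{\ell-j}$ extensions.

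Hence, if $V$ is $s$-good and $E$ and $n$ are large, the available fillings of $P$ have total weight at most $M_P$. Here $M_P=e^\varepsilon\alpha K$ on the side of the source and $M_P=e^\varepsilon\beta K$ on the side of the sink.

Reveal the fillings in rounds. In each round, let $V$ consist of $S'$ and the words of $W_0$ that are completely known. Reveal all fillings that are available from $V$. For the certificates we count, $V$ is $s$-good throughout, and each round reveals at least one filling by Lemma 12(b).

We claim that the possible outcomes have total weight at most $\prod_PM_P$. More generally, suppose that for each unrevealed port $P$, the fillings available in earlier rounds have weight $w_P$. Then the possible completions have weight at most $\prod_P(M_P-w_P)$, the product being over these ports.

Indeed, let the next round raise $w_P$ to $w'_P$. Use induction on the number of unrevealed ports, and sum over the set $I$ of ports revealed in this round. This gives at most
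$$\sum_I\ \prod_{P\in I}(w'_P-w_P)\prod_{P\notin I}(M_P-w'_P)=\prod_P(M_P-w_P).$$

Each side has at most $a/2$ inner ports, so
$$e^{2\varepsilon a}\,p^a\prod_PM_P\le\big(e^{3\varepsilon}p\sqrt{\alpha\beta}\,K\big)^a=(ck^{-\nu/2})^a.$$
By (6) and Lemma 15, the certificates with given $s,\ell,q,X$ contribute at most
$$\exp\Big(-\frac{s}{C\ln(s+3)}+C\ell q\Big)\,k^{-X/4}\,n^{-1/2}$$
to $\mathbb E\,\Xi$.

Lemmas 10 and 12(a) give $\ell q\le3X/E+3s/\ln^3(s+1)+8\ell_1(s)$. We now fix $E$ so large that
$$e^{C\ell q}\le e^{-q}\,k^{X/8}\exp\big(Cs/\ln^3(s+1)+C\ell_1(s)\big).$$
Since $\ell_1(s)$ is polylogarithmic in $s$, the sum over $q$, $X$, $\ell\le2\ell_1(s)$ and $s$ is $O(n^{-1/2})$. □

## 8 Discussion

Theorem 4 puts a price on the bias of the learner. Among balanced choices of $f$ for the same target, the required number of examples is proportional to $\sqrt Q$. On $T^*$, every additional letter of look-back in Angluin's algorithm multiplies this number by $\sqrt{|T|}$.

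Distinctions that typical words soon leave behind cost nothing. Consider $L=T^*$ and the terminal function $\mathrm{Ter}$, which returns the set of letters of a word. Since $R_{\mathrm{Ter}}(S)\subseteq R_{\sigma_0}(S)$, part 2 holds with $Q=1$. Section 4 applies, with $\alpha=\beta=1$, to the state in which all letters have been seen. It yields every word whose first $\ell$ letters include the whole alphabet, and these form a fraction $1-o(1)$ of $T^n$. So the terminal distinguishable learner generalizes at the same moment as the 0-reversible one.

We have not treated unbalanced automata, samples of mixed lengths below the threshold, or targets that the learner can only approximate. For a primitive unbalanced automaton, we expect the same order $\sqrt{N/n}$, with a constant determined by the Perron eigenvectors. The width of the transition also remains open.
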